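\documentclass[journal,onecolumn]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\E}[1]{{\rm E}\left[{#1}\right]}
\newcommand{\Cf}{\mathsf{C}}
\newcommand{\bI}{\bar{I}}
\newcommand{\bh}{\bar{h}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\begin{document}

\title{First-Order Capacity of Gaussian Multicast Relay Channels with a Weak Source-Relay Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity of real additive white Gaussian noise (AWGN) multicast relay channels with one full-duplex relay and positive gains is characterized to first order in the source-relay signal-to-noise ratio (SNR), as this SNR tends to zero and the others stay fixed. The capacity slope is achieved by quantize-forward and is an explicit function of a corner point of an interference network that has no relay. The slope is found in closed form for one destination, and for any number of destinations if each of them either hears the relay strongly enough or can treat it as noise. For the remaining two-destination channels, the corner point is enclosed by explicit bounds. For suitable gains, the multicast capacity is shown to be strictly below the smallest single-destination capacity, and to retain an arbitrarily small fraction of the relaying gain. Furthermore, capacity is neither monotone nor quasi-concave in the SNRs. With unequal fading gains, a relay position outside the convex hull of the other nodes can be strictly better than all positions inside.
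\end{abstract}

\section{Introduction}

In a multicast relay channel (MRC), one source sends the same message to several destinations with the help of a relay. Thakur and Kramer~\cite{TK} proved quasi-concavity properties of the cut-set (CS), decode-forward (DF), and quantize-forward (QF) rate expressions for additive white Gaussian noise (AWGN) MRCs, and used them to position the relay. These expressions suggest three rules: the worst destination alone sets the rate, as in wireline multicast~\cite{ACLY}; a stronger relay-destination link does no harm; and the relay belongs in the convex hull of the other nodes. We study the capacity $C$ itself when the relay is too weak to decode, and we find that all three rules can fail.

Let $\epsilon$ be the source-relay signal-to-noise ratio (SNR) and let $S$ be the smallest source-destination SNR. For any number of destinations, and with all other gains positive and fixed, we prove that
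\begin{align}\label{eq:intro}
C=\frac12\log(1+S)+\frac{1-e^{-2R_0}}{2(1+S)}\,\epsilon+o(\epsilon)\qquad\text{as }\epsilon\to0 .
\end{align}
Here $R_0$ is the largest rate at which the relay could send a message of its own to the weakest destinations without lowering the source's multicast rate. In general $R_0$ is a multi-letter quantity. We compute it if every destination either hears the relay strongly enough or can treat it as noise, which includes the classic relay channel. For all other two-destination MRCs we determine it to within $1/(8S(1+S))$ nats. The three rules fail because a fine description of the relay's observation helps the weakest destination but jams a destination that cannot decode it.

Relay positions have usually been optimized for a given strategy (e.g.,~\cite{KGG,TFM}), and the convex hull rule holds for the routing model of~\cite[Lemma~1]{TFM}. Achievable rates for several destinations appear in~\cite{GSGPS,BP,BPY}, including schemes with a common quantizer whose index each destination may decode or ignore. Converses beyond the CS bound are known for one destination, with an orthogonal relay link~\cite{WBO,LO} and without~\cite{GN,EGN}. The strongest Gaussian bound among these, \cite[Theorem~2]{EGN}, does not give the slope in \eqref{eq:intro} even for one destination, see Section~\ref{subsec:onelayer}. A general formula for discrete relay channels was proposed in~\cite{Ponniah}, but see the counterexample in~\cite{Shiu}. Our converse borrows three ideas: conditioning on past relay outputs and future destination outputs~\cite{EGN}, the estimation properties of good codes (e.g.,~\cite{BS}), and the transportation argument by which Polyanskiy and Wu~\cite{PW} settled Costa's corner point problem~\cite{Costa}. The main new step is Lemma~\ref{lemma:loss}, a sharp lower bound on the information that stays behind at the relay.

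Section~\ref{sec:model} describes the model and defines $R_0$. Section~\ref{sec:slope} proves \eqref{eq:intro}, and Section~\ref{sec:spare} evaluates $R_0$. Section~\ref{sec:perf} applies the results to multicast losses and to relay positioning. Section~\ref{sec:conclusions} summarizes and lists what remains open. The Appendix collects the estimation and entropy inequalities that we need.

\section{Model and Information Rates}\label{sec:model}

\subsection{Model}

We use the real alphabet model of~\cite{TK} with the powers normalized to one. The source maps a uniform message to $X=(X_1,\ldots,X_n)$. The relay sends $X_r=(X_{r,1},\ldots,X_{r,n})$ and is strictly causal, i.e., $X_{r,i}$ is a function of $Y_r^{i-1}=(Y_{r,1},\ldots,Y_{r,i-1})$. The relay and the destinations $j\in\set{T}=\{1,\ldots,N\}$ receive the vectors
\begin{align}
Y_r&=\sqrt{\epsilon}\,X+Z_r \label{eq:Yr}\\
Y_j&=\sqrt{S_j}\,X+\sqrt{B_j}\,X_r+Z_j \label{eq:Yj}
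\end{align}
where $\epsilon=\mathsf{SNR}_{s,r}$, $S_j=\mathsf{SNR}_{s,j}$, and $B_j=\mathsf{SNR}_{r,j}$ are positive. The letter $Z$ always denotes a standard Gaussian vector, and such vectors are independent of each other and of $X$ unless stated otherwise. For $n$-tuples of random variables we write
\begin{align*}
\langle A,A'\rangle=\frac1n\sum_{i=1}^n\E{A_iA_i'},\qquad \|A\|^2=\langle A,A\rangle,\qquad \bI=\frac1nI,\qquad \bh=\frac1nh .
\end{align*}
The power constraints are $\|X\|\le1$ and $\|X_r\|\le1$. Rates are in nats per channel use, and $\Cf(x)=\frac12\log(1+x)$. The capacity $C$ is the supremum of the rates at which all destinations can decode with vanishing error probability. We write $C_j$ for the capacity when only destination $j$ must decode.

\subsection{Information Rates}

Define
\begin{align}
S=\min_{j\in\set{T}}S_j,\qquad \set{T}_0=\{j:S_j=S\},\qquad B=\min_{j\in\set{T}_0}B_j,\qquad \gamma_0=\frac{B}{1+S}.
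\end{align}
We call the nodes in $\set{T}_0$ the \emph{weakest} destinations. For small $\epsilon$, the rates in~\cite{TK,CE} are as follows.
\begin{itemize}
\item The direct-transmission (DT) rate is $\Cf(S)$, and the DF rate is at most $\Cf(\epsilon)$.
\item The CS rate is $\Cf(S+\epsilon)$. This is also the smallest single-destination CS rate.
\item The Gaussian QF expression of~\cite[Sec.~II-C]{TK} is
\begin{align}\label{eq:TKQF}
\widetilde R_{QF}=\min_{j\in\set{T}}\Cf\left(S_j+\frac{\epsilon B_j}{1+S_j+B_j+\epsilon}\right).
\end{align}
\end{itemize}
Our object is the \emph{capacity slope}
\begin{align}
\Lambda=\lim_{\epsilon\to0}\frac{C-\Cf(S)}{\epsilon}
\end{align}
whose existence is part of Theorem~\ref{thm:slope}.

\subsection{Spare Rate}

Consider a triple $(U,X,X_r)$ of random vectors, where $X$ and $X_r$ have any common length $n$ and $U$ is a time-sharing variable. Define $Y_j$ by \eqref{eq:Yj} with noise independent of the triple. The triple is \emph{$\eta$-admissible} if $X-U-X_r$ is a Markov chain, $\|X\|\le1$, $\|X_r\|\le1$, and
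\begin{align}
\bI(X;Y_j|U)\ge\Cf(S)-\eta,\qquad j\in\set{T}.
\end{align}
The \emph{spare rate} is
\begin{align}\label{eq:R0}
R_0=\lim_{\eta\downarrow0}\ \sup\ \min_{j\in\set{T}_0}\bI(X_r;Y_j|U)
\end{align}
where the supremum is over all $n$ and all $\eta$-admissible triples. Note that $R_0$ does not involve $\epsilon$.

To interpret \eqref{eq:R0}, replace the relay by a transmitter with an independent message for the nodes in $\set{T}_0$. By the usual limiting expression~\cite{Ahlswede}, $(\Cf(S),R_0)$ is a corner point of the capacity region of this interference network. We need only one direction of this statement: if $(\Cf(S),R)$ is a limit of achievable rate pairs, then $R_0\ge R$ by Fano's inequality.

We measure the relay signal through the auxiliary outputs
\begin{align}
J_t=\sqrt{t}\,X_r+Z^J,\qquad F_U(t)=\bI(X_r;J_t|U),\qquad t\ge0 .
\end{align}
We often use that two observations of a vector in independent Gaussian noise are equivalent to one observation with the sum of the SNRs. The first bound below is the argument of~\cite{PW}, adapted to our setting.

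\begin{Lemma}\label{lemma:adm}
For $c\ge0$, $t\ge0$, and $j\in\set{T}$, every $\eta$-admissible triple satisfies
\begin{align}
&\bI(XX_r;\sqrt S X+cX_r+Z\,|\,U)\le\Cf(S)+F_U\!\left(\frac{c^2}{1+S}\right)+c\sqrt{2\eta} \label{eq:admA}\\
&\bI(XX_r;Y_jJ_t|U)\ge\Cf(S)+F_U(B_j+t)-\eta \label{eq:admB}\\
&F_U(B)-\eta\le\min_{j\in\set{T}_0}\bI(X_r;Y_j|U)\le F_U(\gamma_0)+\eta+\sqrt{2B\eta}. \label{eq:admC}
\end{align}
\end{Lemma}
\begin{IEEEproof}
Let $Y'=\sqrt SX+Z$. For $j\in\set{T}_0$, the Markov chain gives $\bI(X;Y'|U)=\bI(X;Y_j|X_rU)\ge\bI(X;Y_j|U)$. Hence
\begin{align}\label{eq:clean}
\Cf(S)-\eta\le\bI(X;Y'|U)\le\Cf(S).
\end{align}
Since $\|Y'\|^2\le1+S$, the divergence of the conditional law of $Y'$ given $U$ from $\mathcal N(0,(1+S)\mathbf I)$ is at most $n\eta$ on average. Apply Talagrand's inequality \eqref{eq:talagrand} for each value of $U$. We obtain $G\sim\mathcal N(0,(1+S)\mathbf I)$ that is independent of $(U,X_r)$ and has $\|Y'-G\|^2\le2(1+S)\eta$. Lemma~\ref{lemma:entropy} in the Appendix now gives
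\begin{align*}
\bh(cX_r+Y'|U)\le\bh(cX_r+G|U)+c\sqrt{2\eta}.
\end{align*}
Subtracting $\bh(Z)$ proves \eqref{eq:admA}.

The left side of \eqref{eq:admB} is $\bI(X;Y_jJ_t|U)+\bI(X_r;Y_jJ_t|XU)$. The first term is at least $\Cf(S)-\eta$, and the second equals $F_U(B_j+t)$. Finally, for $j\in\set{T}_0$ we have $\bI(X_r;Y_j|U)=\bI(XX_r;Y_j|U)-\bI(X;Y'|U)$. Thus \eqref{eq:admC} follows from \eqref{eq:clean}, from \eqref{eq:admB} with $t=0$, and from \eqref{eq:admA} with $c=\sqrt B$.
\end{IEEEproof}

\section{Capacity Slope in the Source-Relay SNR}\label{sec:slope}

Throughout this section $\epsilon\to0$ and the $S_j$ are fixed. The $B_j$ may depend on $\epsilon$ provided that they converge to positive finite limits, and $R_0$ is then evaluated at these limits. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in the block length and the code.

\subsection{QF Rate}

\begin{Lemma}\label{lemma:ach}
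$C\ge\Cf(S)+\epsilon\,(1-e^{-2R_0})/(2(1+S))-o(\epsilon)$.
\end{Lemma}
\begin{IEEEproof}
DT suffices if $R_0=0$. Otherwise, fix $\theta,\tau\in(0,1)$ with $-\frac12\log(1-\theta)<(1-\tau)R_0$.

Given a triple with $X-U-X_r$ that meets the power constraints, apply the scheme of~\cite[Theorem~6]{CE} with $n$-vectors as letters, with time-sharing variable $U$, with new codebooks in every block, and without binning. The relay quantizes to $\widehat Y_r=Y_r+\sqrt{(1-\theta)/\theta}\,\widehat Z$ and sends the index in the next block. The weakest destinations decode the indexes while treating the source as noise. They remove the relay signal and combine the result with $\widehat Y_r$, which gives the SNR $t=S+\theta\epsilon$. The other destinations treat the relay signal as noise. The rate $R$ is thus achievable if
\begin{align}
\bI(Y_r;\widehat Y_r|U)&<\bI(X_r;Y_j|U),\qquad j\in\set{T}_0 \label{eq:c1}\\
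R&<\bI(X;Y_j|U),\qquad\ \, j\notin\set{T}_0 \label{eq:c2}\\
R&<\bI(X;\sqrt t\,X+Z|U). \label{eq:c3}
\end{align}

Start with an $\epsilon^2$-admissible triple for the limiting gains whose objective in \eqref{eq:R0} is at least $R_0-\epsilon$. With probability $\tau$, recorded in $U$, replace the source vector by a standard Gaussian vector and the relay vector by zero. Call the result $(U,X^\circ,X_r)$. This triple is still $\epsilon^2$-admissible. For it, the right side of \eqref{eq:c1} is at least $(1-\tau)(R_0-\epsilon)$, and the right side of \eqref{eq:c2} is at least $\Cf(S)+\tau(\Cf(S_j)-\Cf(S))-\epsilon^2$.

Now set $X=\sqrt{1-\lambda}\,X^\circ+\sqrt\lambda\,G$, where $\lambda=\epsilon/S$ and $G$ is an independent standard Gaussian vector. By \eqref{eq:cont} in the Appendix, this change and the return to the actual gains alter the right sides of \eqref{eq:c1} and \eqref{eq:c2} by $o(1)$. The left side of \eqref{eq:c1} is at most $\Cf((1+\epsilon)\theta/(1-\theta))$, which tends to $-\frac12\log(1-\theta)$. So for small $\epsilon$, \eqref{eq:c1} holds and \eqref{eq:c2} holds for all $R\le\Cf(t)$.

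Consider next \eqref{eq:c3}, and let $t'=(1-\lambda)t/(1+\lambda t)\le S$. The difference $\Cf(u)-\bI(X^\circ;\sqrt uX^\circ+Z|U)$ is non-decreasing in $u$ by Lemma~\ref{lemma:mmse}, Parts~1 and~3, and it is at most $\epsilon^2$ at $u=S$ by \eqref{eq:clean}. Therefore
\begin{align*}
\bI(X;\sqrt t\,X+Z|U)=\Cf(\lambda t)+\bI(X^\circ;\sqrt{t'}X^\circ+Z|U)\ge\Cf(\lambda t)+\Cf(t')-\epsilon^2=\Cf(t)-\epsilon^2 .
\end{align*}
We obtain $C\ge\Cf(S+\theta\epsilon)-\epsilon^2$ for small $\epsilon$. Finally, $\theta$ can be chosen arbitrarily close to $1-e^{-2R_0}$.
\end{IEEEproof}

\subsection{Codes That Match the DT Rate}

For the converse, consider one code for each $\epsilon$ such that
\begin{align}\label{eq:good}
\bI(X;Y_j)\ge\Cf(S),\qquad j\in\set{T}.
\end{align}
Select a weakest destination with $B_j=B$ and write its output as $Y=T+Z$, where $T=\sqrt SX+\sqrt BX_r$. Define $F(t)=\bI(X_r;J_t)$ and the minimum mean-square errors (MMSEs)
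\begin{align*}
m(t)=\|X-{\rm E}[X|\sqrt tX+Z]\|^2,\qquad p(t)=\|X_r-\E{X_r|J_t}\|^2,\qquad q(t)=\|T-\E{T|J_t}\|^2 .
\end{align*}
Let $g(t)=1/(1+t)-m(t)$, and set $\gamma=\epsilon^{-1/8}$.

For any $\delta>\epsilon$, we may generate the relay's observation in two stages:
\begin{align}\label{eq:split}
U=\sqrt\delta\,X+Z^U,\qquad Y_r=\sqrt{\epsilon/\delta}\,U+\sqrt{1-\epsilon/\delta}\,Z^0 .
\end{align}
This preserves the joint law of the channel variables. Moreover, $X-U-X_r$ is a Markov chain and
\begin{align}\label{eq:splitI}
\bI(X;U)\le\frac\delta2,\qquad \bI(U;Y_r)\le\frac12\log\frac{1+\epsilon}{1-\epsilon/\delta}.
\end{align}

The next lemma says that the source signal is almost as hard to estimate as a Gaussian signal below the SNR $S$, and that the relay signal behaves like a codeword of rate at most $R_0$.

\begin{Lemma}\label{lemma:codes}
Codes satisfying \eqref{eq:good} have the following properties.
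\begin{enumerate}
\item $0\le g(t)\le(1+S)^2\epsilon/(S-t)$ for $0\le t<S$;
\item $p(\gamma)=O(\epsilon)$ and $q(\gamma)\le S+O(\epsilon)$;
\item $F(\gamma)\le R_0+o(1)$.
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
Since $X_r$ is a function of $Y_r$, the pair $(Y,Y_r)$ is equivalent to an observation of $X$ at SNR $S+\epsilon$. Lemma~\ref{lemma:mmse}, Part~1, and \eqref{eq:good} give $\Cf(S)\le\frac12\int_0^{S+\epsilon}m(u)\,du$, and hence $\int_0^{S+\epsilon}g(u)\,du\le\epsilon$. By Part~3 of the same lemma, $g\ge0$ and $g(u)\ge g(t)/(1+S)^2$ for $t\le u\le S$. This proves the first claim. In particular, we have
\begin{align}\label{eq:pred}
\|\E{X|Y_r}\|^2\le1-m(\epsilon)\le\epsilon+g(\epsilon)=O(\epsilon).
\end{align}

For the second claim, let $\Delta=X_r-\E{X_r|J_t}$. The chain $X-Y_r-\Delta$ gives $\langle X,\Delta\rangle=\langle\E{X|Y_r},\Delta\rangle$. Using \eqref{eq:pred}, we have, uniformly in $t$,
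\begin{align}
q(t)\le\|\sqrt SX+\sqrt B\Delta\|^2&\le S+Bp(t)+2\sqrt{SBp(t)}\,\|\E{X|Y_r}\|\nonumber\\
&\le S+(1+S/2)Bp(t)+O(\epsilon). \label{eq:q}
\end{align}
Next, $\bI(X_r;YJ_t|X)=F(t+B)-\bI(X;J_{t+B})$ and $\bI(X;J_{t+B})\le\bI(X;Y_r)\le\epsilon/2$. Expanding one mutual information in two ways thus gives
\begin{align*}
\Cf(S)+F(t+B)-\epsilon/2\le\bI(XX_r;YJ_t)\le F(t)+\Cf(q(t)).
\end{align*}
We have $F(t+B)-F(t)\ge Bp(t+B)/2$ by Lemma~\ref{lemma:mmse}, and $\Cf(q)-\Cf(S)\le(q-S)/(2(1+S))$ by concavity. Inserting \eqref{eq:q} yields the recursion
\begin{align*}
p(t+B)\le\frac{1+S/2}{1+S}\,p(t)+O(\epsilon).
\end{align*}
Iterate $\lfloor\gamma/B\rfloor$ times from $p(0)\le1$. This gives $p(\gamma)=O(\epsilon)$, and \eqref{eq:q} then bounds $q(\gamma)$.

For the third claim, use \eqref{eq:split} with $\delta=\sqrt\epsilon$. We have $\bI(X;Y_j|U)\ge\bI(X;Y_j)-\bI(X;U)$, so $(U,X,X_r)$ is $\sqrt\epsilon$-admissible for the actual gains. Furthermore, $F(t)-F_U(t)=\bI(U;J_t)$ lies between $0$ and $\bI(U;Y_r)=O(\sqrt\epsilon)$. Comparing the two ends of \eqref{eq:admC} gives
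\begin{align*}
\tfrac12(B-\gamma_0)\,p(B)\le F(B)-F(\gamma_0)=O(\epsilon^{1/4})
\end{align*}
so that $F(\gamma)\le F(B)+\gamma p(B)/2=F(B)+o(1)$. By \eqref{eq:cont}, passing to the limiting gains leaves the triple $o(1)$-admissible and changes its objective by $o(1)$. The first inequality in \eqref{eq:admC} and the definition \eqref{eq:R0} therefore give $F(B)\le R_0+o(1)$.
\end{IEEEproof}

\subsection{Information Left at the Relay}

A destination that has decoded the message learns nothing more from $Y_r$. To expose the information that the relay fails to forward, we lower the destination's SNR slightly. We also supply $J_\gamma$, so that the relay signal remains almost known.

\begin{Lemma}\label{lemma:loss}
Fix $0<\zeta<S/5$ and consider codes satisfying \eqref{eq:good}. For each small $\epsilon$ there is an $s\in[S-4\zeta,S-3\zeta]$ such that $\widetilde Y=\sqrt{s/S}\,T+\widetilde Z$ satisfies
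\begin{align}\label{eq:loss}
\bI(X;Y_r|\widetilde YJ_\gamma)\ge\frac{e^{-2R_0}}{2(1+s)}\,\epsilon-o(\epsilon).
\end{align}
\end{Lemma}
\begin{IEEEproof}
The constants in this proof may depend on $\zeta$ and on the clipping level $M$ of Step~4. A subscript $\setminus i$ means that the $i$th entry is omitted.

\emph{Step 1: Choice of $s$.} Use \eqref{eq:split} with $\delta=\zeta$, and let $H=\sqrt{s_1}\,X+Z^H$ with $s_1=S-2\zeta$. Let $\Sigma_i(t)$ be the conditional variance of $X_i$ given $H_{\setminus i}$, $U_{\setminus i}$, and an observation of $X_i$ at SNR $t$ in independent noise. Define
\begin{align*}
\mu(t)=\frac1n\sum_{i=1}^n\E{\Sigma_i(t)},\qquad \tilde g(t)=\frac1{1+t}-\mu(t),\qquad \omega(t)=\left\|\Sigma(t)-\frac1{1+t}\right\|^2 .
\end{align*}
The codebook is finite, so Lemma~\ref{lemma:mmse}, Part~4, gives $\mu'(t)=-\|\Sigma(t)\|^2$. Expanding the square in $\omega$, we find that
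\begin{align}\label{eq:omega}
\frac{d}{dt}\left[(1+t)^2\tilde g(t)\right]=(1+t)^2\omega(t).
\end{align}
We have $\tilde g(0)\ge0$. At $t=S-\zeta$ all entries of $X$ are observed at the same SNR, so $\tilde g(S-\zeta)=g(S-\zeta)=O(\epsilon)$ by Lemma~\ref{lemma:codes}. Hence $0\le\tilde g\le O(\epsilon)$ on $[0,S-\zeta]$, and the integral of $\omega$ over this interval is $O(\epsilon)$. By averaging, some $s\in[S-4\zeta,S-3\zeta]$ satisfies
\begin{align}\label{eq:goods}
\omega(s+\epsilon)+\frac1\epsilon\int_s^{s+\epsilon}\omega(t)\,dt=O(\epsilon).
\end{align}
Fix this $s$ and let $v=1/(1+s)$. Since \eqref{eq:omega} implies $\tilde g'\le\omega$, we have
\begin{align}\label{eq:mu}
\mu(s)=v-O(\epsilon),\qquad \mu(s)-\mu(s+\epsilon)\le\epsilon v^2+O(\epsilon^2).
\end{align}

\emph{Step 2: Separating the two signals.} Generate $\widetilde Y$ as
\begin{align*}
\widetilde Y=\sqrt{s/s_1}\,H+\sqrt{1-s/s_1}\,K,\qquad K=\sqrt\nu\,X_r+Z^K,\qquad \nu=\frac{sB/S}{1-s/s_1}\le\frac{BS}{\zeta}.
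\end{align*}
The Markov chains $H-U-Y_r$ and $HU-Y_r-KJ_\gamma$, together with \eqref{eq:splitI} and Lemma~\ref{lemma:codes}, give
\begin{align*}
\bI(Y_r;HU\widetilde YJ_\gamma)\le\bI(Y_r;U)+F(\gamma+\nu)\le\bI(Y_r;U)+F(\gamma)+\nu p(\gamma)/2=F(\gamma)+O(\epsilon).
\end{align*}
On the other hand, $\bI(Y_r;\widetilde YJ_\gamma)\ge\bI(Y_r;J_\gamma)=F(\gamma)$. We conclude that
\begin{align}\label{eq:twoI}
\bI(Y_r;\widetilde YJ_\gamma)\le R_0+o(1),\qquad \bI(Y_r;HU|\widetilde YJ_\gamma)=O(\epsilon).
\end{align}
For each time $i$, define
\begin{align*}
\widetilde Y_i'=\widetilde Y_i-\sqrt{sB/S}\,X_{r,i}=\sqrt s\,X_i+\widetilde Z_i,\qquad A_i=(\widetilde Y_i',H_{\setminus i},U_{\setminus i}),\qquad V_i=(\widetilde Y,J_\gamma,Y_r^{i-1}).
\end{align*}
These variables have two properties. First, $\widetilde Y_i'$ is a function of $V_i$ because the relay is strictly causal. The chain rule and \eqref{eq:twoI} thus give
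\begin{align}\label{eq:AV}
\frac1n\sum_{i=1}^nI(Y_{r,i};A_i|V_i)\le\frac1n\sum_{i=1}^nI(Y_{r,i};HU|V_i)=O(\epsilon).
\end{align}
Second, the noise $(Z^0_{\setminus i},Z^K_{\setminus i},Z^J)$ is independent of $(X,A_i,Y_{r,i})$. From this noise and $(A_i,Y_{r,i})$ one can compute, in turn, $Y_r$, $X_r$, $J_\gamma$, $K_{\setminus i}$, and $\widetilde Y$. We therefore have the Markov chain
\begin{align}\label{eq:markov}
X_i-(A_i,Y_{r,i})-V_i .
\end{align}

\emph{Step 3: The estimate of $X_i$ is nearly linear in $Y_{r,i}$.} Let
\begin{align*}
\widetilde X_i=X_i-v\sqrt s\,\widetilde Y_i',\qquad e_i={\rm E}[\widetilde X_i|A_i],\qquad d_i=\E{X_i|A_i,Y_{r,i}}-\E{X_i|A_i}.
\end{align*}
The average MMSE of $X_i$ is $\mu(s)$ given $A_i$, and it is $\mu(s+\epsilon)$ given $(A_i,Y_{r,i})$. Orthogonality gives
\begin{align*}
\|e\|^2=\|\widetilde X\|^2-\mu(s),\qquad \|d\|^2=\mu(s)-\mu(s+\epsilon),\qquad \langle d,Y_r\rangle=\sqrt\epsilon\,\mu(s).
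\end{align*}
Using $\|\widetilde X\|^2\le v$, $\|Y_r\|^2\le1+\epsilon$, and \eqref{eq:mu}, we obtain
\begin{align}\label{eq:ed}
\|e\|^2=O(\epsilon),\qquad \|d-\sqrt\epsilon\,vY_r\|^2=O(\epsilon^2).
\end{align}
By \eqref{eq:markov}, the conditional mean of $\widetilde X_i$ given $(A_i,Y_{r,i},V_i)$ is $e_i+d_i$, and the conditional variance has the law of $\Sigma_i(s+\epsilon)$. It follows from \eqref{eq:goods} and \eqref{eq:ed} that
\begin{align}\label{eq:second}
\frac1n\sum_{i=1}^n{\rm E}\,\Big|\,{\rm E}[\widetilde X_i^2|A_i,Y_{r,i},V_i]-v\,\Big|=O(\sqrt\epsilon).
\end{align}

\emph{Step 4: A correlation that survives conditioning on $V_i$.} Let $\chi$ clip its argument to $[-M,M]$, and define
\begin{align*}
\hat\chi_i=\E{\chi(Y_{r,i})|V_i},\qquad \psi_i=\chi(Y_{r,i})-\hat\chi_i .
\end{align*}
The maximum entropy bound gives
\begin{align*}
\tfrac12\log\left(2\pi e\,\|Y_r-\hat\chi\|^2\right)\ge\frac1n\sum_{i=1}^nh(Y_{r,i}|V_i)=\bh(Y_r|\widetilde YJ_\gamma)\ge\tfrac12\log(2\pi e)-\bI(Y_r;\widetilde YJ_\gamma).
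\end{align*}
The map $y\mapsto y-\chi(y)$ is $1$-Lipschitz, so $\|Y_r-\chi(Y_r)\|\le\tau_M+\sqrt\epsilon$. Here $\tau_M=\|Z-\chi(Z)\|$ tends to zero as $M\to\infty$. By \eqref{eq:twoI} and the triangle inequality,
\begin{align}\label{eq:psi}
\|\psi\|\ge e^{-R_0}-\tau_M-o(1).
\end{align}
We take $M$ so large that $\tau_M<e^{-R_0}$.

Pinsker's inequality bounds the second moment of $\E{\psi_i|A_i,V_i}$ by $2M^2I(Y_{r,i};A_i|V_i)$. Since $e_i$ is a function of $A_i$, \eqref{eq:AV} and \eqref{eq:ed} give $\langle e,\psi\rangle=O(\epsilon)$. Moreover, $\langle Y_r,\psi\rangle\ge\|\psi\|^2$, because the non-decreasing functions $Y_{r,i}-\chi(Y_{r,i})$ and $\chi(Y_{r,i})$ of $Y_{r,i}$ have non-negative covariance given $V_i$. We thus have
\begin{align}\label{eq:corr}
\langle\widetilde X,\psi\rangle=\langle e+d,\psi\rangle\ge\sqrt\epsilon\,v\|\psi\|^2-O(\epsilon).
\end{align}

\emph{Step 5: From correlation to information.} Let $i$ be uniform on $\{1,\ldots,n\}$ and let $P$ be the law of $(i,V_i,X_i,Y_{r,i})$. Let $Q$ be the law obtained by making $X_i$ and $Y_{r,i}$ conditionally independent given $(i,V_i)$. Then
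\begin{align*}
D(P\|Q)=\frac1n\sum_{i=1}^nI(X_i;Y_{r,i}|V_i)\le\bI(X;Y_r|\widetilde YJ_\gamma).
\end{align*}
Consider $f=\widetilde X_i\psi_i$. The first factor is a function of $(X_i,V_i)$, and the second is a function of $(Y_{r,i},V_i)$ with zero mean given $V_i$. Hence ${\rm E}_Q[f]=0$, while ${\rm E}_P[f]$ is bounded below by \eqref{eq:corr}. By \eqref{eq:second} and $|\psi_i|\le2M$, both ${\rm E}_P[f^2]$ and ${\rm E}_Q[f^2]$ equal $v\|\psi\|^2+O(\sqrt\epsilon)$. Lemma~\ref{lemma:pinsker} in the Appendix now gives
\begin{align*}
D(P\|Q)\ge\frac{\left(\sqrt\epsilon\,v\|\psi\|^2-O(\epsilon)\right)^2}{2v\|\psi\|^2+O(\sqrt\epsilon)}=\frac{\epsilon v}{2}\|\psi\|^2-o(\epsilon).
\end{align*}
Insert \eqref{eq:psi}, let $\epsilon\to0$, and then let $M\to\infty$. Since $s$ does not depend on $M$, this proves \eqref{eq:loss}.
\end{IEEEproof}

\subsection{Capacity}

\begin{Theorem}\label{thm:slope}
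For every $N\ge1$ and all fixed positive $S_j$ and $B_j$, the capacity slope exists and equals
\begin{align}\label{eq:slope}
\Lambda=\frac{1-e^{-2R_0}}{2(1+S)} .
\end{align}
The same limit holds if the $B_j$ vary with $\epsilon$ and converge to positive finite values at which $R_0$ is evaluated.
\end{Theorem}
\begin{IEEEproof}
Lemma~\ref{lemma:ach} is the lower bound. For the upper bound, we need consider only those $\epsilon$ for which $C>\Cf(S)$. Fano's inequality then provides a code that satisfies \eqref{eq:good} and $\bI(X;Y)\ge C-\epsilon^2$. Fix $\zeta$ and take $s$ and $\widetilde Y$ from Lemma~\ref{lemma:loss}. We have
\begin{align*}
\bI(X;YJ_\gamma)=\bI(X;J_\gamma)+\bI(T;Y|J_\gamma)-\bI(T;Y|XJ_\gamma)
\end{align*}
and the same identity holds for $\widetilde Y$. The last mutual information is non-decreasing in the SNR. Lemma~\ref{lemma:mmse}, Parts~1 and~2, therefore gives
\begin{align}\label{eq:backoff}
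\bI(X;YJ_\gamma)-\bI(X;\widetilde YJ_\gamma)\le\frac12\int_{s/S}^1\frac{q(\gamma)}{1+uq(\gamma)}\,du\le\Cf(S)-\Cf(s)+O(\zeta\epsilon).
\end{align}
The last step uses $q(\gamma)\le S+O(\epsilon)$ from Lemma~\ref{lemma:codes}, so its constant does not depend on $\zeta$.

Next, $Y_r$ determines $X_r$, so $(\widetilde Y,J_\gamma,Y_r)$ is equivalent to an observation of $X$ at SNR $s+\epsilon$. By Lemma~\ref{lemma:loss},
\begin{align}\label{eq:low}
\bI(X;\widetilde YJ_\gamma)\le\Cf(s+\epsilon)-\bI(X;Y_r|\widetilde YJ_\gamma)\le\Cf(s)+\frac{1-e^{-2R_0}}{2(1+s)}\,\epsilon+o(\epsilon).
\end{align}
Adding \eqref{eq:backoff} and \eqref{eq:low}, we obtain
\begin{align*}
\limsup_{\epsilon\to0}\frac{C-\Cf(S)}{\epsilon}\le\frac{1-e^{-2R_0}}{2(1+S-4\zeta)}+O(\zeta).
\end{align*}
Now let $\zeta\to0$.
\end{IEEEproof}

\section{Spare Rate in the Destination SNRs}\label{sec:spare}

\subsection{One Relay Layer}\label{subsec:onelayer}

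The following result resembles the strong interference theorem~\cite{Sato,HK}, but the threshold on $B_j$ is $\gamma_0=B/(1+S)$ rather than $B$.

\begin{Theorem}\label{thm:one}
Suppose every destination satisfies
\begin{align}\label{eq:cond}
B_j\ge\gamma_0\qquad\text{or}\qquad S_j\ge S(1+B_j)
\end{align}
and let $S^+=\min\{S_j+B_j:B_j\ge\gamma_0\}$. Then $R_0=\Cf(S^+)-\Cf(S)$ and
\begin{align}\label{eq:closed}
\Lambda=\frac12\left(\frac1{1+S}-\frac1{1+S^+}\right).
\end{align}
\end{Theorem}
\begin{IEEEproof}
The inputs of an admissible triple are conditionally independent, so $\bI(XX_r;Y_j|U)\le\Cf(S_j+B_j)$. By \eqref{eq:admB} with $t=0$,
\begin{align}\label{eq:mac}
F_U(B_j)\le\Cf(S_j+B_j)-\Cf(S)+\eta,\qquad j\in\set{T}.
\end{align}
If $B_j\ge\gamma_0$, then $F_U(\gamma_0)\le F_U(B_j)$. Thus \eqref{eq:admC} gives $R_0\le R$, where $R=\Cf(S^+)-\Cf(S)$.

For the reverse inequality, use independent Gaussian codebooks. We have $S^+\le S+B$ and hence $R\le\Cf(\gamma_0)$. The pair $(\Cf(S),R)$ therefore lies in the multiaccess capacity region of every destination with $B_j\ge\gamma_0$, and these include the weakest ones. Every other destination treats the relay as noise and supports the rate $\Cf(S_j/(1+B_j))\ge\Cf(S)$. Hence $R_0=R$, and Theorem~\ref{thm:slope} gives \eqref{eq:closed}.
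\end{IEEEproof}

\begin{Corollary}\label{cor:uni}
The classic AWGN relay channel ($N=1$) has the capacity slope
\begin{align}\label{eq:uni}
\Lambda_1(B)=\frac{B}{2(1+S)(1+S+B)} .
\end{align}
\end{Corollary}
\begin{IEEEproof}
Condition \eqref{eq:cond} holds with $S^+=S+B$, i.e., we have $R_0=\Cf(\gamma_0)$.
\end{IEEEproof}

For comparison, the CS rate has the slope $1/(2(1+S))$. Expanding the bound of~\cite[Theorem~2]{EGN} at zero source-relay correlation shows that its slope is at least $B/(2(1+S)(S+B))$. This exceeds \eqref{eq:uni} by the factor $1+1/(S+B)$, which is unbounded at low SNR.

\subsection{Two Relay Layers}

Suppose that exactly one destination, say $k$, is not weakest. The fraction of the relay's power that this destination can tolerate as noise is
\begin{align}
\beta=\frac{S_k-S}{SB_k}.
\end{align}
Theorem~\ref{thm:one} applies unless $B_k<\gamma_0$ and $\beta<1$. For this remaining case we split the relay's message as in~\cite{HK}. Define
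\begin{align}
R_L=\frac12\log\frac{1+S_k+B_k}{1+S_k+\beta B_k}+\Cf(\beta\gamma_0).
\end{align}

\begin{Theorem}\label{thm:two}
If $\set{T}\setminus\set{T}_0=\{k\}$, $B_k<\gamma_0$, and $\beta<1$, then
\begin{align}\label{eq:gap}
0\le R_0-R_L\le\frac{S_k-S}{2S(1+S_k)^2}\le\frac1{8S(1+S)} .
\end{align}
\end{Theorem}
\begin{IEEEproof}
Let the relay superpose two Gaussian codewords with the powers $1-\beta$ and $\beta$, and with rates approaching the two summands of $R_L$. All destinations can decode the first layer because $B_k/(1+S_k)<\gamma_0$. The weakest destinations next decode the second layer and then the source. Destination $k$ treats the second layer as noise and sees the source at SNR $S_k/(1+\beta B_k)=S$. Hence $R_0\ge R_L$.

For the upper bound, consider $\eta$-admissible triples and let $o(1)$ refer to $\eta\to0$. Define
\begin{align*}
t=\frac{B_k(S_k-S)}{S(1+S_k)^2},\qquad c=\frac{(1+S)\sqrt{S_kB_k/S}}{1+S_k},\qquad c'=\frac{\sqrt{S_kB_k(S_k-S)}}{1+S_k},\qquad w=\frac{S_kB_k}{1+S_k}.
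\end{align*}
Direct calculation gives
\begin{align*}
c\sqrt S+c'\sqrt{S_k-S}=\sqrt{S_kB_k},\qquad c^2+c'^2=B_k+t,\qquad \frac{c^2}{1+S}=B_k+t-w.
\end{align*}
The first two identities show that the gain matrix of $(Y_k,J_t)$ has the same Gram matrix as that of
\begin{align*}
Y^a=\sqrt SX+cX_r+Z^a,\qquad Y^b=\sqrt{S_k-S}\,X+c'X_r+Z^b .
\end{align*}
The two pairs of outputs are thus related by an orthogonal transformation. The vector $Y^b-(c'/c)Y^a$ does not contain $X_r$, and its power is at most $(1+S_k)/(1+S)$. Hence $\bI(XX_r;Y^b|Y^aU)\le\Cf(S_k)-\Cf(S)$. Apply \eqref{eq:admA} to $Y^a$ and compare with \eqref{eq:admB} to obtain
\begin{align}\label{eq:window}
F_U(B_k+t)-F_U(B_k+t-w)\le\Cf(S_k)-\Cf(S)+o(1).
\end{align}

Let $p^*$ be the MMSE of $X_r$ given $(J_{B_k+t},U)$. By Lemma~\ref{lemma:mmse}, Part~2, the MMSE at SNR $B_k+t-u$ is at least $p^*/(1-up^*)$ for $0\le u\le w$. The left side of \eqref{eq:window} is therefore at least $-\frac12\log(1-wp^*)$, which gives
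\begin{align*}
p^*\le\frac{S_k-S}{S_kB_k}+o(1)=\frac{\beta}{1+\beta B_k}+o(1).
\end{align*}
The MMSE is at most $1/B_k$ on $[B_k,B_k+t]$, and it is at most $p^*/(1+up^*)$ at SNR $B_k+t+u$. Integrating and using \eqref{eq:mac}, we have
\begin{align*}
F_U(\gamma_0)\le F_U(\gamma_0+t)&\le F_U(B_k)+\frac{t}{2B_k}+\Cf\big((\gamma_0-B_k)p^*\big)\\
&\le\frac12\log\frac{(1+S_k+B_k)(1+\beta\gamma_0)}{(1+S)(1+\beta B_k)}+\frac{t}{2B_k}+o(1).
\end{align*}
The logarithmic term equals $R_L$ because $(1+S)(1+\beta B_k)=1+S_k+\beta B_k$. Now \eqref{eq:admC} gives the middle inequality in \eqref{eq:gap}. The last inequality follows from $(1+S_k)^2\ge4(1+S)(S_k-S)$.
\end{IEEEproof}

Theorems~\ref{thm:one} and~\ref{thm:two} together cover all MRCs with $N=2$ and positive gains. The following consequence is convenient when destination $k$ hears the relay faintly.

\begin{Corollary}\label{cor:far}
If $\set{T}\setminus\set{T}_0=\{k\}$, then $R_0\le\Cf(\beta\gamma_0)+B_k$.
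\end{Corollary}
\begin{IEEEproof}
We always have $R_0\le\Cf(\gamma_0)$ by \eqref{eq:admC}, and this suffices if $\beta\ge1$ or $B_k\ge\gamma_0$. Otherwise, the first summand of $R_L$ and the first upper bound in \eqref{eq:gap} are each at most $B_k/2$.
\end{IEEEproof}

\section{Multicast Performance}\label{sec:perf}

\subsection{Two Destinations}

Consider $S_1=9$, $B_1=30$, and $S_2=10$, so that $\gamma_0=3$. For small $\epsilon$, destination 2 needs no help, since its direct link alone supports more than $C_1$. Table~\ref{tab:slope} shows how the slope nevertheless depends on $B_2$. Destination 2 can ignore a faint relay and can decode a loud one. In between, it removes more than half of the relaying gain for some values of $B_2$. The CS slope is $1/20$ throughout and does not reveal the conflict.

\begin{table}[t!]
\centering
\caption{Capacity slope for $S_1=9$, $B_1=30$, $S_2=10$. Destination 1 alone has the slope $3/80$.}
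\label{tab:slope}
\begin{tabular}{lcccccc}
\toprule
$B_2$ & $\le1/9$ & $1$ & $3$ & $4$ & $9$ & $\ge29$\\
\midrule
$\Lambda$ & $3/80$ & $0.01527$ to $0.01531$ & $1/70$ & $1/60$ & $1/40$ & $3/80$\\
Theorem & \ref{thm:one} & \ref{thm:two} & \ref{thm:one} & \ref{thm:one} & \ref{thm:one} & \ref{thm:one}\\
\bottomrule
\end{tabular}
\end{table}

\begin{Corollary}\label{cor:notqc}
For $S_1=9$, $B_1=30$, $S_2=10$, and all sufficiently small $\epsilon$, the capacity is neither monotone nor quasi-concave in $B_2$.
\end{Corollary}
\begin{IEEEproof}
The slope at $B_2=4$ is smaller than the slopes at $B_2=1/9$ and $B_2=29$.
\end{IEEEproof}

\begin{Corollary}\label{cor:minuni}
For all positive $S_1$, $B_1$, and $\delta$, there are $S_2>S_1$ and $B_2>0$ such that, for all sufficiently small $\epsilon$,
\begin{align}
C-\Cf(S_1)<\delta\,\big(\min(C_1,C_2)-\Cf(S_1)\big).
\end{align}
\end{Corollary}
\begin{IEEEproof}
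Choose $B_2=u$ and $S_2=S_1(1+u^2)$, so that $\beta=u$. By Corollary~\ref{cor:far} and Theorem~\ref{thm:slope}, we can fix $u>0$ with $\Lambda<\delta\Lambda_1(B_1)$. For small $\epsilon$ we have $C_2\ge\Cf(S_2)>C_1$, and $C_1$ has the slope $\Lambda_1(B_1)$.
\end{IEEEproof}

The expression \eqref{eq:TKQF} has the slope $\Lambda_1(B)$. For small $\epsilon$ it therefore exceeds the capacity whenever $\Lambda<\Lambda_1(B)$, for example at $B_2=4$ above, and it is not an achievable multicast rate in general. The reason is that \eqref{eq:TKQF} corresponds to optimizing the quantization noise separately for each destination. This does not affect the general QF bound of~\cite{TK}, which has one quantizer, or the properties proved there for \eqref{eq:TKQF} as a function.

\subsection{Relay Position}

As in~\cite{TK}, let $\mathsf{SNR}_{u,v}=\xi_{u,v}P_u/D_{u,v}^\alpha$, where $D_{u,v}$ is the distance between nodes $u$ and $v$, $\xi_{u,v}>0$ is a fixed fading gain, and $\alpha\ge2$. Write $C(\mathbf r)$ for the capacity when the relay is at a point $\mathbf r$ not occupied by another node. Projecting $\mathbf r$ onto the convex hull of the other nodes shortens all of the relay's links, and so it cannot lower the CS rate, the DF rate, or \eqref{eq:TKQF}. The capacity behaves differently.

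\begin{Theorem}\label{thm:hull}
For every $\alpha\ge2$ there are a planar MRC with $N=3$ and suitable unequal fading gains, a closed half-plane $\set{H}$ that contains the source and all destinations, and a point $\mathbf r^*$ such that
\begin{align}
C(\mathbf r^*)>\sup_{\mathbf r\in\set{H}}C(\mathbf r).
\end{align}
\end{Theorem}
\begin{IEEEproof}
Fix $S>0$ and choose $0<\kappa<1/(1+S)$ so small that
\begin{align}\label{eq:kappa}
\Cf\left(\frac{0.8}{1+S}\right)+\kappa\,(5/2)^\alpha\le\Cf\left(\frac{0.9}{1+S}\right).
\end{align}
Let $\epsilon_0$ be a small parameter and let $\ell=\epsilon_0^{-2}$. Place destinations 1, 2, and 3 at $(0,1)$, $(0,-1)$, and $(-2,0)$, and place the source at $(-\ell,0)$. Let $\set{H}=\{(x,y):x\le0\}$ and $\mathbf r^*=(1/2,0)$. Choose the fading gains so that $S_1=S_2=S$, $S_3=S(1+\kappa)$, and
\begin{align*}
\epsilon=\epsilon_0\left(\frac{\ell}{D_{s,r}}\right)^{\alpha},\qquad B_j=\left(\frac{\sqrt5}{2D_{r,j}}\right)^{\alpha}\ \ (j=1,2),\qquad B_3=\kappa\left(\frac{5}{2D_{r,3}}\right)^{\alpha}.
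\end{align*}
Define $\Phi(\mathbf r)=(C(\mathbf r)-\Cf(S))/\epsilon_0$ and let $\epsilon_0\to0$. At $\mathbf r^*$ we have $B_1=B_2=1$, $B_3=\kappa$, and $\epsilon/\epsilon_0\to1$. Theorem~\ref{thm:one} applies with $S^+=S+1$, so that $\Phi(\mathbf r^*)\to\Lambda_1(1)$.

It suffices to show that $\limsup\Phi(\mathbf r)\le\Lambda_1(0.9)$ along every sequence $\epsilon_0\to0$ and every accompanying sequence of positions $\mathbf r=(x,y)\in\set{H}$. We may assume $y\le0$ by symmetry, and then $D_{r,1}\ge1$. After passing to a subsequence, one of the following cases holds.
\begin{enumerate}
\item $|\mathbf r|\ge\ell/2$. Then $B_1=O(\epsilon_0^4)$, and the CS bound $C\le\Cf((\sqrt S+\sqrt{B_1})^2)$ gives $\Phi\to0$.
\item $|\mathbf r|<\ell/2$ and $|\mathbf r|\to\infty$. Then $\epsilon\le2^\alpha\epsilon_0$ and $B_1\to0$. We have $C\le C_1$, and $C_1$ is non-decreasing in $B_1$ because the relay can attenuate its signal. Corollary~\ref{cor:uni} gives $\limsup\Phi\le2^\alpha\Lambda_1(B')$ for every $B'>0$, and hence $\Phi\to0$.
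\item $\mathbf r$ converges to a point with $D_{r,3}\le1$. Then $\epsilon/\epsilon_0\to1$. The limit has $x\le-1$, so that $D_{r,1}\ge\sqrt2$ and $B_1\le5/8$. Using $C\le C_1$ again, we have $\limsup\Phi\le\Lambda_1(5/8)$.
\item $\mathbf r$ converges to a point with $D_{r,3}>1$. Then $\epsilon/\epsilon_0\to1$, and $B_1$ and $B_3$ have positive finite limits. Delete destination 2, which cannot lower the capacity. For $x\le0$ and $y\le0$ we have $(x+2)^2+y^2\le4(x^2+(y-1)^2)$, i.e., $D_{r,3}\le2D_{r,1}$. The limiting gains thus satisfy
\begin{align*}
\beta B_1=\frac{\kappa B_1}{B_3}=\left(\frac{D_{r,3}}{\sqrt5\,D_{r,1}}\right)^\alpha\le0.8,\qquad B_3\le\kappa\,(5/2)^\alpha .
\end{align*}
Corollary~\ref{cor:far} and \eqref{eq:kappa} give $R_0\le\Cf(0.9/(1+S))$, and Theorem~\ref{thm:slope} gives $\limsup\Phi\le\Lambda_1(0.9)$.
\end{enumerate}
Since $\Lambda_1(0.9)<\Lambda_1(1)$, every sufficiently small $\epsilon_0$ gives the desired network.
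\end{IEEEproof}

The relay in this network gains by backing away from destination 3. It can then use more power for destinations 1 and 2, and this outweighs the longer links.

\section{Conclusions}\label{sec:conclusions}

The capacity slope of AWGN MRCs with positive gains at zero source-relay SNR was reduced to an interference corner point (Theorem~\ref{thm:slope}). It was computed under condition \eqref{eq:cond} (Theorem~\ref{thm:one}) and enclosed for all other two-destination channels (Theorem~\ref{thm:two}). A destination that needs no help can remove almost all of a weak relay's gain (Corollary~\ref{cor:minuni}), and with unequal fading gains it can push the best relay positions out of the convex hull (Theorem~\ref{thm:hull}). The proofs give no explicit range of $\epsilon$. A single-letter formula for $R_0$ without \eqref{eq:cond} remains open, and so does the question of whether Theorem~\ref{thm:hull} holds with equal fading gains.

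\appendix
\subsection{MMSE Properties}

Let $T$ be a random $n$-vector with $\|T\|<\infty$, let $V$ be side information, and let $Z$ be independent of both. Define $m(t)=\|T-{\rm E}[T|\sqrt t\,T+Z,V]\|^2$.

\begin{Lemma}\label{lemma:mmse}
The following properties hold for $t\ge0$ and $u\ge0$.
\begin{enumerate}
\item $\bI(T;\sqrt t\,T+Z|V)=\frac12\int_0^tm(t')\,dt'$.
\item $m(t+u)\le m(t)/(1+um(t))$.
\item If $\|T\|\le1$, then $g(t)=1/(1+t)-m(t)$ is non-negative and $(1+t)^2g(t)$ is non-decreasing.
\item If $n=1$ and $T$ is bounded, then $m'(t)=-{\rm E}[{\rm Var}(T|\sqrt t\,T+Z,V)^2]$.
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
Parts 1 and 4 are the identities of~\cite{GSV} and~\cite{GWSV}, applied for each value of $V$ and averaged. For Part 2, split the observation into two with the SNRs $t$ and $u$. Let $\Delta$ be the estimation error given the first observation and $V$. The second then reveals $\sqrt u\,\Delta+Z'$, and the best scalar multiple of this vector estimates $\Delta$ with error $m(t)/(1+um(t))$. For Part 3, Part 2 and $m(0)\le1$ give $g\ge0$. The concave function $x/(1+ux)$ lies below its tangent at $x=1/(1+t)$, so Part 2 also gives $g(t+u)\ge g(t)(1+t)^2/(1+t+u)^2$.
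\end{IEEEproof}

\subsection{Entropy and Divergence Inequalities}

\subsubsection{Comparison with Gaussian Noise}
Talagrand's inequality~\cite{Talagrand} states that a random $n$-vector $V$ can be coupled with $G\sim\mathcal N(0,\sigma^2\mathbf I)$ so that
\begin{align}\label{eq:talagrand}
\|V-G\|^2\le\frac{2\sigma^2}{n}D(P_V\|P_G).
\end{align}
The next lemma is a variant of~\cite[Proposition~5]{PW} for average power constraints.

\begin{Lemma}\label{lemma:entropy}
Let $G\sim\mathcal N(0,\sigma^2\mathbf I)$ be independent of $(T,U)$, and let $V$ be jointly distributed with these variables in any way. If $\|T\|$ and $\|V\|$ are finite, then
\begin{align*}
\bh(T+V|U)\le\bh(T+G|U)+\frac{\|V\|^2-\sigma^2}{2\sigma^2}+\frac{\|T\|\,\|V-G\|}{\sigma^2}.
\end{align*}
\end{Lemma}
\begin{IEEEproof}
Let $\varphi$ be the conditional density of $T+G$ given $U$, and let $|\cdot|$ be the Euclidean norm. The function $\log\varphi(y)+|y|^2/(2\sigma^2)$ is the logarithm of a mixture of exponentials of affine functions. It is therefore convex, and its gradient is $\E{T|T+G=y,U}/\sigma^2$. With $\widehat T=\E{T|T+G,U}$, the tangent inequality at $T+G$ reads
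\begin{align*}
\log\frac{\varphi(T+G)}{\varphi(T+V)}\le\frac{|V|^2-|G|^2}{2\sigma^2}+\frac{(T-\widehat T)\cdot(V-G)}{\sigma^2}.
\end{align*}
Take expectations, and use $h(T+V|U)\le-\E{\log\varphi(T+V)}$ and $\|T-\widehat T\|\le\|T\|$.
\end{IEEEproof}

If $Z$ is independent of $(T,T',U)$, then the choice $G=Z$ and $V=Z+T'-T$ gives
\begin{align}\label{eq:cont}
\bh(T'+Z|U)-\bh(T+Z|U)\le\|T\|\,\|T'-T\|+\tfrac12\|T'-T\|^2 .
\end{align}
When $X-U-X_r$ is a Markov chain, $\bI(X;Y_j|U)$ and $\bI(X_r;Y_j|U)$ are differences of such entropies. They are thus continuous in the inputs and the gains, uniformly in $n$.

\subsubsection{A Weighted Pinsker Inequality}
The following bound has the right constant for nearby distributions.

\begin{Lemma}\label{lemma:pinsker}
If $D(P\|Q)$ is finite and $f$ has finite second moments under $P$ and $Q$, then
\begin{align*}
\left({\rm E}_P[f]-{\rm E}_Q[f]\right)^2\le D(P\|Q)\left(\tfrac23{\rm E}_P[f^2]+\tfrac43{\rm E}_Q[f^2]\right).
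\end{align*}
\end{Lemma}
\begin{IEEEproof}
For $x\ge0$ we have $(x-1)^2\le(\frac23x+\frac43)(x\log x-x+1)$, see~\cite[proof of Lemma~2.5]{Tsybakov}. Set $x=dP/dQ$ and apply the Cauchy--Schwarz inequality to ${\rm E}_Q[(x-1)f]$.
\end{IEEEproof}

\end{document}
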